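\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}

\title{On the price of improving the likelihood ratio for self-normalized large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under regularity conditions on a density $f$, Chi showed that a shift of size $d/n$ multiplies far tail probabilities of the $t$ statistic by $e^{d/z_0}+o(1)$, where $z_0$ maximizes $zf(z)$. This limit determines the number of observations per hypothesis needed to control the positive false discovery rate. We ask whether another test, applied to each sample separately, can do better when $f$ is unknown. Consider the densities that satisfy Chi's conditions and have monotone tails. We show that a scale invariant test which is asymptotically as efficient as the $t$ test at all of them is more efficient at none: its limit is always $e^{d/z_0}$. The same holds within the symmetric and the unimodal subclasses, and scale invariance is not needed within the subclass with bounded score. For smooth symmetric log-concave densities we find the sharp trade-off. Among scale invariant tests whose efficiency relative to the $t$ test is at least $1-\eps$ throughout this class, the largest efficiency at a single density is $1+(1+o(1))\sqrt{\eps\ln(1/\eps)}$ as $\eps\to0$.
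\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_1,X_2,\ldots$ be iid with density $f$. We observe $(X_i+u)/s$, $i\le n$, with $s>0$ unknown, and test the null hypothesis $u=0$ against a small $u>0$. A \emph{test} is a sequence $\phi=(\phi_n)$ of Borel functions $\phi_n:\R^n\to[0,1]$, none of them zero almost everywhere, which give the probability of rejection. It is \emph{scale invariant} if $\phi_n(cx)=\phi_n(x)$ for all $c>0$. For a positive integrable function $v$, put
\[
 \beta_n(v)=\int\phi_n(x)\prod_{i=1}^n v(x_i)\,dx,\qquad
 R_n(u,v)=\frac{\beta_n(v(\cdot-u))}{\beta_n(v)} .
\]
Thus $R_n(u,f)$ is the likelihood ratio of the event of rejection.

Suppose one scale invariant test is applied to many nulls, each with its own independent sample. Suppose also that the nulls are false independently with probability $p$, with shift $u$. The positive false discovery rate (pFDR) is then $(1-p)/(1-p+pR_n(u,f))$; see \cite{storey,chitan}. It is at most $\alpha$ exactly when
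\begin{equation}\label{eq:Q}
 R_n(u,f)\ge Q:=(1/p-1)(1/\alpha-1).
\end{equation}
We fix $Q>1$ throughout.

Chi \cite{chi} studied \eqref{eq:Q} for densities with the following properties.
\begin{itemize}
\item[1)] $f$ is bounded, and $f(x)=O(x^{-1-\gamma})$ as $x\to+\infty$ for some $\gamma>0$.
\item[2)] The maximum of $zf(z)$ is attained at a single point $z_0=z_0(f)>0$.
\item[3)] $h=\ln f$ has three derivatives on $\R$, and $h''$ and $h'''$ are bounded.
\end{itemize}
Let $\bar X$ and $V$ be the sample mean and standard deviation. By \emph{the $t$ test} we mean the test that rejects when $\bar X\ge a_nV$, for any fixed sequence $a_n\to\infty$ with $a_n^4=o(n/\ln n)$. Theorem 1.1 of \cite{chi} states that for this test
\begin{equation}\label{eq:chi}
 R_n(d_n/n,f)\to e^{d/z_0}\qquad\text{whenever } d_n\to d\in(0,\infty).
\end{equation}
So the $t$ test needs about $(z_0/u)\ln Q$ observations per null.

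At a particular density one can do much better. The test that rejects when all observations are positive has $R_n(d/n,f)\to e^{2f(0)d}$ for symmetric $f$, so it divides the sample size by $2z_0f(0)$. For the mixture $0.9N(0,1)+0.1N(0,\tau^2)$, this factor tends to infinity as $\tau\to0$. For the normal density, however, it is $\sqrt{2/\pi}<1$. Since $f$ is unknown, the question is whether gains can be had without losses.

Classical theory suggests that they can. In the two-sample shift problem, the Pitman efficiency of the Wilcoxon test relative to the $t$ test is never below $0.864$ \cite{hl}. That of the normal scores test is never below $1$, and it exceeds $1$ outside the normal family \cite{cs}. One can even adapt fully to the unknown density \cite{beran}. Moreover, pointwise asymptotic criteria usually permit superefficiency at isolated points \cite{lecam}. We show that the criterion \eqref{eq:Q} permits no free improvement of \eqref{eq:chi}, even at one density.

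The closest earlier work, apart from \cite{chi}, is \cite{chiejs}. It treats normal data and a split-sample $t$ statistic. It also asks what is attainable under partial knowledge of the distribution, and studies a Studentized score test for a given parametric family. In \cite{chivol} the distributions are known. Tail probabilities of the $t$ statistic itself are studied in \cite{shao,zholud,borovkov}. The cost of estimating a null distribution from all the hypotheses together, which is a different problem, is the subject of \cite{rv}. We know of no earlier result on whether \eqref{eq:chi} can be improved simultaneously over a nonparametric class.

\subsection{Main results}

Define the lower and upper efficiencies of $\phi$ relative to the $t$ test by
\begin{align*}
 e_*(\phi,f)&=\sup\{\rho>0:\ \text{for each } d>(z_0/\rho)\ln Q,\ R_n(d/n,f)\ge Q\text{ for all large }n\},\\
 e^*(\phi,f)&=\inf\{\rho>0:\ \text{for each } 0<d<(z_0/\rho)\ln Q,\ R_n(d/n,f)< Q\text{ for all large }n\},
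\end{align*}
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Efficiency $\rho$ means that the sample size of the $t$ test is divided by $\rho$. We have $e_*\le e^*$, and both equal $1$ for the $t$ test. No uniformity in $f$ is required.

Let $\cF$ be the class of densities that satisfy 1)--3) and
\begin{itemize}
\item[4)] $xf'(x)\le0$ for all large $|x|$.
\end{itemize}
It contains the normal, logistic and Student densities, with any location and scale. We consider three optional restrictions:
\begin{center}
(S) $f$ is even;\qquad (U) $f$ is unimodal with a mode at $0$;\qquad (B) $h'$ is bounded.
\end{center}

\begin{theorem}\label{thm:rigid}
Let $\cG$ be $\cF$, or the subclass of $\cF$ obtained by imposing one or more of \textup{(S), (U), (B)}. Let $\phi$ be a test. Unless \textup{(B)} is imposed, assume that $\phi$ is scale invariant. Then the following are equivalent.
\begin{itemize}
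\item[\textup{(a)}] $e_*(\phi,f)\ge1$ for every $f\in\cG$.
\item[\textup{(b)}] For every $f\in\cG$ and $r>0$, given that $\phi_n$ rejects the sample $X_1,\ldots,X_n$, the fraction of the $X_i$ with $|X_i-z_0|>r$ tends to $0$ in probability.
\item[\textup{(c)}] For every $f\in\cG$, $R_n(d/n,f)\to e^{d/z_0}$, uniformly over bounded sets of $d\ge0$.
\end{itemize}
\end{theorem}

Localization at $z_0$ is the method by which \eqref{eq:chi} is proved in \cite{chi}. The theorem says that every test which matches \eqref{eq:chi} throughout $\cG$ must localize in the same way. Let $k_\phi(u,f)$ be the least $n$ that satisfies \eqref{eq:Q}.

\begin{cor}\label{cor:size}
Let $\cG$ and $\phi$ be as in Theorem \ref{thm:rigid}. If \textup{(a)} holds, then
\[
 k_\phi(u,f)\sim(z_0/u)\ln Q\quad\text{as }u\to0+,\quad\text{for every }f\in\cG .
\]
Hence, if $\liminf_{u\to0+}uk_\phi(u,f)<z_0\ln Q$ for one $f\in\cG$, then $e_*(\phi,g)<1$ for some $g\in\cG$.
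\end{cor}

Scale invariance and (B) cannot both be dropped. Reject when the $t$ test rejects the first $n-1$ observations and the last observation exceeds $n^2$. This multiplies the likelihood ratio of that $t$ test by $P(X_1>n^2-d/n)/P(X_1>n^2)$. The factor is at least $1$ for every $f$, and it tends to infinity for normal $f$. So (a) holds and (c) fails.

We next ask how much can be gained by accepting a small loss. Let $\cL$ be the class of even log-concave densities that satisfy 3). Then $\cL\subset\cF$. For $0\le\eps<1$, let $\Phi(\eps)$ be the set of scale invariant tests with $e_*(\phi,f)\ge1-\eps$ for all $f\in\cL$. Put
\[
 G(\eps)=\sup\{e^*(\phi,f)-1:\ \phi\in\Phi(\eps),\ f\in\cL\}.
\]

\begin{theorem}\label{thm:trade}
We have $G(0)=0$ and
\[
 G(\eps)\sim\sqrt{\eps\ln(1/\eps)}\qquad\text{as }\eps\to0+ .
\]
The same holds if $e^*$ is replaced by $e_*$ in the definition of $G$.
\end{theorem}

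So the $t$ test cannot be improved for free even within $\cL$, but a small worst-case loss buys a gain of larger order. The density at which we attain this gain depends on $\eps$. Like \cite{chi}, our results concern the sample size per null and not power. They do not cover procedures that pool the samples of different nulls in order to learn $f$.

Section 2 derives the main results from a lemma and a proposition, which are proved in Sections 3 and 4. Two routine facts are checked in the Appendix.

\section{Proof of main results}

Write $\psi=-h'$. Since $z_0$ maximizes $\ln z+h(z)$, we have $\psi(z_0)=1/z_0$. For a positive integrable $v$, let $M(v)=\sup_{x>0}xv(x)$. Let $P_n^v$ be the law on $\R^n$ with density $\phi_n(x)\prod v(x_i)/\beta_n(v)$, and let $E_n^v$ be its expectation. Thus $P_n^f$ is the law of the sample given rejection. For a function $g$, write $\bar g=n^{-1}\sum g(x_i)$.

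If $\ln(w/v)$ is bounded, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 E_n^v\,\overline{\ln(w/v)}\le\frac1n\ln\frac{\beta_n(w)}{\beta_n(v)} .
\end{equation}
If $\phi$ is scale invariant, then
\begin{equation}\label{eq:scale}
 \beta_n(c\,v(\cdot/s))=(cs)^n\beta_n(v),\qquad c,s>0.
\end{equation}
The Appendix shows that if $f\in\cF$, and either $\phi$ is scale invariant or $\psi$ is bounded, then
\begin{equation}\label{eq:moment}
 \sup_n E_n^f\exp\big(c\,\overline{\psi^2}\big)<\infty\qquad\text{for some }c>0.
\end{equation}

Let $\cG$ be one of the classes in Theorem \ref{thm:rigid}, or let $\cG=\cL$. We speak of the \emph{symmetric case} when all members of $\cG$ are even. From now on, ``unimodal'' means nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Let $\cG^\circ$ consist of the positive integrable unimodal functions that are constant near $0$ and that, once normalized, meet all the requirements of $\cG$ except possibly 2). Call $w$ a \emph{profile} if $\ln w$ is a uniform limit of functions $\ln v$ with $v\in\cG^\circ$. By the smoothing described in the Appendix, the following are profiles.
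\begin{itemize}
\item[(P1)] For $\cG$ as in Theorem \ref{thm:rigid}: any positive, locally Lipschitz, unimodal function, even in the symmetric case, that equals a constant multiple of some $f\in\cG$ outside a bounded interval.
\item[(P2)] For $\cG=\cL$: any function $cf(x)e^{-\lambda|x|}$ with $f\in\cL$ and $c,\lambda>0$.
\end{itemize}

We stretch a profile by inserting a flat piece at its mode. For $t\ge0$ and $x\ge0$, let
\[
 w_t(x)=w\big((x-t)_+\big).
\]
For $x<0$, let $w_t(x)=w_t(-x)$ in the symmetric case, and $w_t(x)=w(x)$ otherwise.

\begin{lemma}\label{lem:stretch}
Let $\phi$ be any test with $e_*(\phi,f)\ge\rho>0$ for all $f\in\cG$. Then, for every profile $w$ and every $T>0$,
\[
 \liminf_{n\to\infty}\frac1n\ln\frac{\beta_n(w_T)}{\beta_n(w)}\ge\rho\ln\frac{M(w_T)}{M(w)} .
\]
\end{lemma}

Informally, the lemma is used as follows. After a long stretch, a profile looks like a uniform density. A multiple of a uniform density on $[0,z_0]$ fits under any unimodal $f$ and has the same value of $M$. So we can go from $f$ to a larger function $w$, stretch $w$, and return to $f$. When $\rho=1$, this loop shows that enlarging $f$ without changing $M$ does not change the exponential order of $\beta_n$. Rejections must therefore come from the only place where $f$ cannot be enlarged, which is $z_0$.

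Integrating a pointwise hypothesis by Fatou's lemma, as we do in Section 3, is a device from the theory of superefficiency \cite{lecam,bahadur}. Adding envelope inequalities around a loop is borrowed from mechanism design \cite{rochet}.

The lower bound in Theorem \ref{thm:trade} comes from the following construction.

\begin{prop}\label{prop:constr}
Fix $c\in(0,1)$. For all small $\eps>0$, there are a nonrandomized test $\phi\in\Phi(\eps)$ and a density $f\in\cL$ such that
\[
 e_*(\phi,f)\ge1+(c-o(1))\sqrt{\eps\ln(1/\eps)}\qquad\text{as }\eps\to0+ .
\]
\end{prop}

\subsection*{\normalfont\scshape Proof of Theorem \ref{thm:rigid}}

Clearly (c) implies (a). Steps 1--4 show that (a) implies (b), and Step 4 also shows that (b) implies (c). Assume (a) and fix $f\in\cG$. Write $M=M(f)$. Let $Z=\{-z_0,z_0\}$ in the symmetric case, and $Z=\{z_0\}$ otherwise.

\medskip\noindent\emph{Step 1: two majorants.}
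Let $\tau(x)=\min\{1,(2-|x|)_+\}$, so that $x\tau(x)\le1$. With $A=\sup f$, put
\[
 F(x)=\max\Big\{\sup_{s\ge1}f(sx),\ A\,\tau(2Ax/M)\Big\}.
\]
Then $F\ge f$, $F$ is unimodal, and $F=A$ near $0$. By 4), $F=f$ outside a bounded interval. For $0<x\le y$ we have $xf(y)\le yf(y)\le M$, with equality throughout only if $x=y=z_0$. Hence $F(z_0)=f(z_0)$, and $xF(x)<M$ for all other $x>0$.

Next let $w(0)=2F(0)$ and
\[
 w(x)=\min\{2F(x),\,M/x\},\qquad x>0.
\]
For $x<0$, let $w(x)=w(-x)$ in the symmetric case, and $w(x)=2F(x)$ otherwise. By 1), $w=2f$ outside a bounded interval, so $w$ is a profile by (P1). We have $F\le w\le2F$ and $M(w)=M$. The function $k=\ln(w/F)$ is continuous and nonnegative. It vanishes exactly on $Z$ and equals $\ln2$ outside a bounded interval.

\medskip\noindent\emph{Step 2: comparison.}
We claim that
\begin{equation}\label{eq:compare}
 \Delta:=\limsup_{n\to\infty}\frac1n\ln\frac{\beta_n(w)}{\beta_n(F)}\le0 .
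\end{equation}

First let $\phi$ be scale invariant. For $T>0$, put $s=1+T/z_0$ and $c=w(0)/F(z_0)\ge2$. Then $w_T(x)\le cF(x/s)$ for all $x$. For $0\le x\le T+z_0$, this holds because $w_T\le w(0)$ and $x/s\le z_0$. For $x>T+z_0$, it holds because $x-T\ge x/s$ and $w\le2F$. For $x<0$, it follows by symmetry or from $w(x)=2F(x)\le 2F(x/s)$. By \eqref{eq:scale},
\[
 \beta_n(w_T)\le\big[w(0)(T+z_0)/M\big]^n\beta_n(F).
\]
Since $M(w_T)\ge Tw(0)$, Lemma \ref{lem:stretch} with $\rho=1$ gives $\Delta\le\ln(1+z_0/T)$. Let $T\to\infty$.

Now assume (B), with $\phi$ arbitrary. For small $\delta>0$, put
\[
 W(x)=\max\{w(x),\,(M/\delta)\tau(x/\delta)\},\qquad T=z_0-2\delta .
\]
Then $W$ is a profile, $M(W)=M$, and $M(W_T)\ge TM/\delta$. The function $\ln F$ is Lipschitz on $\R$, so $w_T\le w_{z_0}\le CF$ with $C$ independent of $\delta$. The second term in $W$, once stretched by $T$, is at most $M/\delta=(z_0/\delta)F(z_0)$. It vanishes outside $[-z_0,z_0]$ in the symmetric case, and outside $[-2\delta,z_0]$ otherwise. For small $\delta$, $F\ge F(z_0)$ on that interval. Therefore $W_T\le(z_0/\delta)F$ for small $\delta$. Since $w\le W$, Lemma \ref{lem:stretch} applied to $W$ gives $\Delta\le\ln(z_0/T)$. Let $\delta\to0$. This proves \eqref{eq:compare}.

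\medskip\noindent\emph{Step 3: localization at $Z$.}
By \eqref{eq:jensen} and \eqref{eq:compare}, $E_n^F\bar k\to0$. So under $P_n^F$, the expected fraction of coordinates outside any neighborhood of $Z$ tends to $0$. The function $\ln(f/F)$ is bounded, continuous and zero on $Z$. Hence $E_n^F\overline{\ln(f/F)}\to0$, and \eqref{eq:jensen} gives $\beta_n(f)\ge e^{-o(n)}\beta_n(F)$. Using \eqref{eq:jensen} once more,
\[
 E_n^f\bar k\le E_n^f\,\overline{\ln(w/f)}\le\frac1n\ln\frac{\beta_n(w)}{\beta_n(f)}\le o(1).
\]
Thus, for every neighborhood $U$ of $Z$,
\begin{equation}\label{eq:local}
 E_n^f\,\overline{\mathbf 1_{U^c}}\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: the likelihood ratio.}
Note that \eqref{eq:local} also follows from (b). Assume \eqref{eq:local}, and let $N_n$ be the fraction of negative coordinates. The function $g(x)=\psi(x)-\operatorname{sgn}(x)/z_0$ is continuous and zero at the points of $Z$. By the Cauchy--Schwarz inequality,
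\[
 E_n^f|\bar g|\le\sup_U|g|+\big(E_n^f\,\overline{g^2}\big)^{1/2}\big(E_n^f\,\overline{\mathbf 1_{U^c}}\big)^{1/2}.
\]
By \eqref{eq:moment} and \eqref{eq:local}, $\bar\psi-(1-2N_n)/z_0\to0$ in probability. Let $d_n\to d\in[0,\infty)$. Since $h''$ is bounded,
\[
 \sum_i[h(x_i-d_n/n)-h(x_i)]=d_n\bar\psi+O(1/n)
\]
uniformly in $x$. By \eqref{eq:moment}, the variables $\exp(d_n\bar\psi)$ are uniformly integrable. Consequently
\begin{equation}\label{eq:sign}
 R_n(d_n/n,f)=e^{d/z_0}E_n^f\exp(-2dN_n/z_0)+o(1).
\end{equation}
Under (b), $N_n\to0$ in probability, so \eqref{eq:sign} gives (c).

It remains to deduce (b) from (a). Outside the symmetric case, (b) is \eqref{eq:local}. In the symmetric case, (a) and \eqref{eq:sign} show that for every $d>z_0\ln Q$,
\[
 \liminf_n E_n^fQ^{-2N_n}\ge\liminf_nE_n^f\exp(-2dN_n/z_0)\ge Qe^{-d/z_0}.
\]
Letting $d\downarrow z_0\ln Q$, we find that $N_n\to0$ in probability. With \eqref{eq:local}, this is (b). \qed

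\subsection*{\normalfont\scshape Proof of Corollary \ref{cor:size}}

For fixed $n$, $R_n(u,f)\to1$ as $u\to0$, because translation is continuous in $L^1(\R^n)$. Hence $k_\phi(u,f)\to\infty$. Let $0<d'<z_0\ln Q<d''$. By (c), for all large $n$ we have $R_n(u,f)<Q$ whenever $0<nu\le d'$. So $uk_\phi(u,f)>d'$ for small $u$. Also by (c), $n=\lceil d''/u\rceil$ satisfies \eqref{eq:Q} for small $u$. Let $d'$ and $d''$ tend to $z_0\ln Q$. \qed

\subsection*{\normalfont\scshape Proof of Theorem \ref{thm:trade}}

The lower bounds, with $e_*$ in place of $e^*$, follow from \eqref{eq:chi} and Proposition \ref{prop:constr}. For the upper bounds, let $\phi\in\Phi(\eps)$ and $f\in\cL$. We show that $e^*(\phi,f)\le1+\sigma$ whenever $\sigma\in(0,1)$ and $T>0$ satisfy
\begin{equation}\label{eq:sigma}
 \sigma^2>\frac1{(1+T)^2}+2\eps\ln\Big(1+\frac{eT}{1-\sigma}\Big).
\end{equation}
This suffices. If $\eps=0$, every $\sigma$ is allowed for large $T$. If $\eta>0$ is fixed and $\eps>0$ is small, we may take $T=\eps^{-1/2}$ and $\sigma^2=(1+\eta)\eps\ln(1/\eps)$.

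By scale invariance we may assume $z_0=1$. Multiplying $f$ by a constant, we may also assume $f(1)=1$. Now $\psi$ is odd and nondecreasing, with $\psi(1)=1$. Put $J(x)=-\ln(xf(x))\ge0$ for $x>0$. Then
\begin{equation}\label{eq:J}
 -J'(x)=1/x-\psi(x)\ge1-x,\qquad0<x\le1 .
\end{equation}
Let $m=1-\sigma$, $s=1+T$ and $a=T/s$. By \eqref{eq:sigma}, $m<a$. Define
\[
 \lambda=1/m-\psi(m)>0,\qquad w(x)=f(x)e^{-\lambda|x|}.
\]
By (P2), $w$ is a profile. The concave function $\ln(xw(x))$ is stationary at $m$, so $\ln M(w)=-J(m)-\lambda m$. On $(0,m)$ we have $-(\ln w)'\le1/m$, so $w(0)\le e\,w(m)$. It follows that
\begin{equation}\label{eq:MT}
 M(w_T)\le M(w)+Tw(0)\le M(w)(1+eT/m).
\end{equation}

We claim that
\begin{equation}\label{eq:dom}
 w_T(x)\le M(w_T)\,e^{J(a)}\,f(x/s)/s\qquad\text{for all }x .
\end{equation}
By symmetry, let $x\ge0$. If $T\le x\le s$, then $w_T(x)\le M(w_T)/x$, while $f(x/s)/s=e^{-J(x/s)}/x\ge e^{-J(a)}/x$. If $x<T$, the claim follows from the case $x=T$, since $w_T(x)=w_T(T)$ and $f$ is unimodal. If $x>s$, then $x-T\ge x/s\ge1$, so $w_T(x)\le e^{-\lambda}f(x/s)$. Here $e^{-\lambda}=w_T(s)\le M(w_T)/s$. This proves \eqref{eq:dom}.

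By \eqref{eq:scale}, \eqref{eq:dom} and Lemma \ref{lem:stretch} with $\rho=1-\eps$,
\[
 \limsup_n\frac1n\ln\frac{\beta_n(w)}{\beta_n(f)}\le\ln M(w)+J(a)+\eps\ln\frac{M(w_T)}{M(w)} .
\]
Let $Y_n=n^{-1}\sum|x_i|$. Markov's inequality gives $P_n^f(Y_n\le m)\le e^{n\lambda m}\beta_n(w)/\beta_n(f)$. By \eqref{eq:J} and \eqref{eq:MT},
\begin{align*}
 \limsup_n\frac1n\ln P_n^f(Y_n\le m)&\le J(a)-J(m)+\eps\ln(1+eT/m)\\
 &\le-\frac{\sigma^2-(1+T)^{-2}}2+\eps\ln(1+eT/m)<0 .
\end{align*}
So $P_n^f(Y_n\le m)\to0$.

Finally, concavity of $h$ gives, for $u>0$,
\[
 h(x+u(x-1))-h(x)\le u(1-x)\psi(x)\le u(1-|x|).
\]
The last inequality is checked separately on the four intervals determined by $-1,0,1$, using $\psi(0)=0$ and $\psi(\pm1)=\pm1$. Rescaling $f(\cdot-u)$ by the factor $1+u$ in \eqref{eq:scale}, we get
\[
 R_n(u,f)=E_n^f\prod_{i=1}^n\frac{(1+u)f(x_i+u(x_i-1))}{f(x_i)}\le E_n^f\exp\{nu(2-Y_n)\}.
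\]
Hence $R_n(d/n,f)\le e^{(1+\sigma)d}+e^{2d}P_n^f(Y_n\le m)$ for every $d>0$, and so $e^*(\phi,f)\le1+\sigma$. \qed

\section{Proof of Lemma \ref{lem:stretch}}

If $|\ln v-\ln w|\le\eta$, then $|\ln v_t-\ln w_t|\le\eta$ for every $t$. Replacing $w$ by $v$ then changes each of $n^{-1}\ln\beta_n(w_t)$ and $\ln M(w_t)$ by at most $\eta$. We may therefore assume $w\in\cG^\circ$. Because $w$ is constant near $0$, every $w_t$ also belongs to $\cG^\circ$.

Put
\[
 m(t)=M(w_t)=\max_{y\ge0}\,(y+t)w(y),\qquad t\ge0 .
\]
The maximum is attained by 1). The function $m$ is convex and Lipschitz. If $y$ is a maximizer at $t$, then $m(t')\ge m(t)+(t'-t)w(y)$ for all $t'\ge0$. Hence the right derivative $m'_+$ is positive, and $w(y)=m'(t)$ wherever $m$ is differentiable. So for all but countably many $t>0$, the function $xw_t(x)$ has the unique maximizer
\[
 z_0(w_t)=y+t=m(t)/m'(t).
\]
For these $t$, $w_t$ is a multiple of a member of $\cG$.

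Let $L_n(t)=\ln\beta_n(w_t)$. Both $w_t$ and $L_n(t)$ are nondecreasing in $t$. For $u>0$ we have $w_t(x-u)\le w_{t+u}(x)$. Indeed, the two sides are equal for $x\ge t+u$. On $[0,t+u]$, the right side is $\max w$. For $x<0$, $w_t(x-u)\le w_t(x)\le w_{t+u}(x)$. Therefore
\begin{equation}\label{eq:incr}
 L_n(t+u)-L_n(t)\ge\ln R_n(u,w_t).
\end{equation}

Fix $0\le a<b\le T$ and
\[
 d>\frac{m(b)\ln Q}{\rho\,m'_+(a)} .
\]
For almost every $t\in(a,b)$, we have $d>(z_0(w_t)/\rho)\ln Q$. By the hypothesis and \eqref{eq:incr}, for each such $t$,
\[
 L_n(t+d/n)-L_n(t)\ge\ln Q\qquad\text{for all large }n .
\]
These increments are nonnegative for all $t$ and $n$. By Fatou's lemma and the monotonicity of $L_n$,
\begin{align*}
 (b-a)\ln Q&\le\liminf_n\int_a^{b-d/n}[L_n(t+d/n)-L_n(t)]\,dt\\
 &=\liminf_n\Big[\int_{b-d/n}^bL_n(t)\,dt-\int_a^{a+d/n}L_n(t)\,dt\Big]\\
 &\le d\,\liminf_n\frac{L_n(b)-L_n(a)}n .
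\end{align*}
Letting $d$ decrease to its lower bound gives
\[
 \liminf_n\frac{L_n(b)-L_n(a)}n\ge\rho\,\frac{(b-a)\,m'_+(a)}{m(b)} .
\]
Sum this over the intervals of a finite partition of $[0,T]$. As the mesh tends to $0$, the sum on the right tends to $\rho\int_0^Tm'(t)/m(t)\,dt=\rho\ln(m(T)/m(0))$. \qed

\section{Proof of Proposition \ref{prop:constr}}

The test will reject when the sample is very close to a multiple of one of a family of patterns. Put
\[
 \ell=\ln(1/\eps),\qquad q=6\eps\ell,\qquad\sigma=c\sqrt{\eps\ell},\qquad\kappa=(1+c)/2 .
\]
Throughout, $\eps$ is small in a way that depends only on $c$. In particular, $3q<\sigma<1/\ell$. For $s\in[0,1/\ell]$, define the probability measures
\begin{align*}
 \mu_{0,s}&=(1-q)\delta_1+q\delta_{1+s},\\
 \mu_{1,s}&=q\delta_{1/3}+q\delta_{2/3}+(1-3q)\delta_1+q\delta_{1+s},
\end{align*}
and the weights $B_0(s)=\eps\ln(1+s/\eps)$ and $B_1(s)=D(s)-q$, where
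\[
 D(s)=\kappa\eps\ell+
 \begin{cases}\sigma(s-\sigma),&s\le\sigma,\\ 3q(s-\sigma),&s>\sigma.\end{cases}
\]
For $f\in\cL$, $j\in\{0,1\}$ and $z>0$, let
\[
 S(j,s,z)=B_j(s)+\ln z+\int h(zx)\,\mu_{j,s}(dx),\qquad
 r(j,s,z)=\int\psi(zx)\,\mu_{j,s}(dx).
\]
With $B^*=\max_{j,s}B_j(s)$, we have $S\le B^*+\ln(zf(z/3))$. This bound tends to $-\infty$ as $z\to0$ or $z\to\infty$. So the continuous function $S$ attains its maximum $S^*$ on a nonempty compact set $\mathcal M_f$.

\begin{lemma}\label{lem:realize}
There is a nonrandomized scale invariant test $\phi$ such that
\[
 e_*(\phi,f)\ge z_0\min_{\mathcal M_f}r\qquad\text{for every }f\in\cL .
\]
\end{lemma}

\begin{proof}
Let $\theta=(j,s)$ range over $\{0,1\}\times\{i/(n\ell):0\le i\le n\}$. Define $v(\theta)\in\R^n$ as follows. Its last $\lfloor qn\rfloor$ coordinates equal $1+s$. If $j=1$, they are preceded by $\lfloor qn\rfloor$ coordinates equal to $1/3$ and as many equal to $2/3$. All other coordinates, including the first, equal $1$. Let
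\[
 C_\theta=\big\{z(v(\theta)+y):\ z>0,\ y_1=0,\ 0\le y_i\le n^{-2}e^{B_j(s)}\text{ for }i\ge2\big\}.
\]
For large $n$, distinct vectors $v(\theta)$ differ by at least $1/(n\ell)$ in some coordinate, and so the cones $C_\theta$ are disjoint. Let $\phi_n$ be the indicator of their union. For the remaining $n$, let $\phi_n=1$.

Fix $f\in\cL$. Choose $K$ so that $B^*+\ln(zf(z/3))\le S^*-1$ for $z\ge K$. The map $(z,y_2,\ldots,y_n)\mapsto z(v(\theta)+y)$ has Jacobian $z^{n-1}$. Uniformly over $\theta$, $y$ and $z\le K$,
\[
 \sum_ih(x_i)=(n-1)\int h(zx)\,\mu_\theta(dx)+O(1).
\]
Integrate out $y$ and drop the common factor $n^{-2(n-1)}$. We find that under $P_n^f$, the pair $(\theta,z)$ has a density proportional to a function which equals
\[
 \exp\{(n-1)S(\theta,z)+O(1)\}\qquad\text{for }z\le K,
\]
and which is at most $e^{(n-1)(S^*-1)}f(z/3)$ for $z>K$.

Let $U\subset\{z<K\}$ be an open neighborhood of $\mathcal M_f$. There is $\eta\in(0,1/2)$ such that $S\le S^*-2\eta$ outside $U$. Since $\theta$ takes $2(n+1)$ values, the unnormalized mass outside $U$ is $O(ne^{(n-1)(S^*-2\eta)})$. By continuity, for large $n$ there is a value of $\theta$ in the grid with $S(\theta,z)\ge S^*-\eta$ on a fixed interval of $z$. Hence $P_n^f\{(\theta,z)\in U\}\to1$. Uniformly on this event,
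\[
 \sum_i[h(x_i-d/n)-h(x_i)]=d\,r(\theta,z)+O(1/n).
\]
So $\liminf_nR_n(d/n,f)\ge\exp(d\inf_Ur)$ for every $d>0$. Shrink $U$ to $\mathcal M_f$.
\end{proof}

The next lemma bounds the loss. Moving mass from $1$ to $1+s$ lowers $zr$. For $j=0$, the weight $B_0$ is flat enough to keep this effect below $\eps$. For $j=1$, the atoms at $1/3$ and $2/3$ make up for it.

\begin{lemma}\label{lem:loss}
Let $f\in\cL$ and $(j,s,z)\in\mathcal M_f$. Then $z\le z_0$. Moreover, $zr(j,s,z)\ge1-\eps$ if $j=0$, and $zr(j,s,z)\ge1$ if $j=1$.
\end{lemma}

\begin{proof}
Put $b_i=z\psi(iz/3)$ for $i=1,2,3$, and $\xi=qz\psi((1+s)z)$. Then $0\le b_1\le b_2\le b_3\le\xi/q$. Since $x\psi(x)>1$ for $x>z_0$, the inequality $z\le z_0$ will follow from $b_3\le1$.

Stationarity in $z$ gives
\begin{equation}\label{eq:focz}
 \int zx\,\psi(zx)\,\mu_{j,s}(dx)=1 .
\end{equation}
Therefore
\begin{equation}\label{eq:rate}
 zr=1+\int z(1-x)\psi(zx)\,\mu_{j,s}(dx)=1+jq\,\frac{2b_1+b_2}3-s\xi .
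\end{equation}
Maximality in $s$ gives
\begin{equation}\label{eq:focs}
 \xi\le B_j'(s-)\ \text{ if }s>0,\qquad\xi\ge B_j'(s+)\ \text{ if }s<1/\ell .
\end{equation}

If $j=0$, then \eqref{eq:focz} gives $b_3\le1$. By \eqref{eq:focs}, $s\xi\le\eps s/(\eps+s)\le\eps$. So $zr\ge1-\eps$.

Let $j=1$. By \eqref{eq:focz},
\begin{equation}\label{eq:b3}
 (1-3q)\,b_3\le1-\xi .
\end{equation}
Since $\psi$ is nondecreasing, $h(z/3)+h(2z/3)-2h(z)\le(b_2+2b_3)/3$. The inequality $S(1,s,z)\ge S(0,s,z)$ therefore implies
\begin{equation}\label{eq:menu}
 q\Big(1-\frac{b_2+2b_3}3\Big)\le D(s)-B_0(s).
\end{equation}
By \eqref{eq:b3}, $b_2\le b_3\le1+4q$, so the left side of \eqref{eq:menu} is at least $-4q^2$. But
\[
 D(1/\ell)-B_0(1/\ell)\le\kappa\eps\ell+18\eps-(\eps\ell-\eps\ln\ell)<-4q^2
\]
for small $\eps$, because $\kappa<1$. Hence $s<1/\ell$. Now \eqref{eq:focs} gives $\xi\ge3q$, and \eqref{eq:b3} gives $b_3\le1$.

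The right side of \eqref{eq:menu} is at most $\kappa\eps\ell+18\eps\le q/6$. Together with $b_3\le1$, this yields $b_2\ge1/2$. By \eqref{eq:focs}, $s\xi\le\max\{\sigma^2,3q/\ell\}\le q/6$. So \eqref{eq:rate} gives $zr\ge1$.
\end{proof}

\subsection*{\normalfont\scshape Proof of Proposition \ref{prop:constr}}

By Lemma \ref{lem:loss}, the test of Lemma \ref{lem:realize} belongs to $\Phi(\eps)$. We obtain the gain at a smoothed version of a truncated Laplace density. Choose a smooth, odd, nondecreasing function $\psi$, constant for large $x$, with
\[
 \psi=1\ \text{ on }[1/10,1],\qquad\psi(1+\eps)\ge1/q .
\]
The corresponding density $f$ belongs to $\cL$ and has $z_0=1$. Adding a constant to $h$ changes neither $\mathcal M_f$ nor $r$, so assume $h(1)=0$. Then $h(x)\le1-x$, with equality on $[1/10,1]$. By \eqref{eq:focz}, every point of $\mathcal M_f$ satisfies $q(1+s)z\,\psi((1+s)z)\le1$, and hence
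\begin{equation}\label{eq:wall}
 (1+s)z\le1+\eps .
\end{equation}

We first show that $j=1$ throughout $\mathcal M_f$. Let $z_1=1/(1+\sigma)$. The mean of $\mu_{1,\sigma}$ is $1-q+q\sigma$, so
\begin{align*}
 S^*\ge S(1,\sigma,z_1)&=\kappa\eps\ell+(\ln z_1+1-z_1)-q(1-z_1)-q\sigma z_1\\
 &\ge\kappa\eps\ell-\sigma^2/2-2q\sigma
 =\Big(\frac{1+c-c^2}2+o(1)\Big)\eps\ell .
\end{align*}
Suppose $(0,s,z)\in\mathcal M_f$. Then $S^*\le B_0(s)+\ln z+1-z$. If $s\le\ell\sqrt\eps$, this is at most
\[
 \eps\ln(1+\ell/\sqrt\eps)=(1/2+o(1))\eps\ell .
\]
If $s>\ell\sqrt\eps$, then \eqref{eq:wall} gives $z\le1-s/2$, and so
\[
 S^*\le\eps\ell-(1-z)^2/2\le\eps\ell-\eps\ell^2/8<0 .
\]
Since $c>c^2$, both cases contradict the lower bound on $S^*$.

Now let $(1,s,z)\in\mathcal M_f$. By Lemma \ref{lem:loss}, $z\le1$ and $r\ge1/z$. If $s\ge\sigma$, then $z\le(1+\eps)/(1+\sigma)$ by \eqref{eq:wall}. If $s<\sigma$, then $\xi\ge\sigma$ by \eqref{eq:focs}, and \eqref{eq:b3} gives $z\psi(z)\le(1-\sigma)/(1-3q)$. Either $z<1/10$ or $\psi(z)=1$, so $z\le(1-\sigma)/(1-3q)$. By Lemma \ref{lem:realize},
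\[
 e_*(\phi,f)\ge\min\Big\{\frac{1+\sigma}{1+\eps},\ \frac{1-3q}{1-\sigma}\Big\}=1+(1-o(1))\sigma ,
\]
because $\eps$ and $q$ are $o(\sigma)$. \qed

\section*{Appendix}

\noindent\emph{Proof of \eqref{eq:moment}.}
The bound is trivial if $\psi$ is bounded, so let $\phi$ be scale invariant. By 4), there is $K>0$ with $x\psi(x)\ge0$ for $|x|\ge K$. By 3), there is $L\ge\sup|h''|$ with $|\psi(x)|\le L|x|/2$ for $|x|\ge2K$. For $x\ge2K$,
\[
 h(x/2)-h(x)=\int_{x/2}^x\psi(y)\,dy\ge\int_{x/2}^x\big(\psi(x)-L(x-y)\big)_+\,dy=\frac{\psi(x)^2}{2L}.
\]
The same bound holds for $x\le-2K$. So there is $C$ with $e^{\psi(x)^2/(2L)}f(x)\le Cf(x/2)$ for all $x$. By \eqref{eq:scale},
\[
 E_n^f\exp\big(n\,\overline{\psi^2}/(2L)\big)\le(2C)^n .
\]
Jensen's inequality now gives \eqref{eq:moment} with $c=1/(2L)$.

\medskip\noindent\emph{Proof of \textup{(P1)} and \textup{(P2)}.}
Let $w$ be as in (P1), and proportional to $f$ outside $[-K,K]$. Take a smooth even function $\chi:\R\to[0,1]$ that vanishes on $[-K-1,K+1]$ and equals $1$ outside $[-K-2,K+2]$. Almost everywhere,
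\[
 (\ln w)'=\chi h'+(1-\chi)(\ln w)'.
\]
The last term is bounded and has bounded support. It is nonnegative for $x<0$ and nonpositive for $x>0$. Replace it by a smooth function with compact support in $\R\setminus\{0\}$ that has the same sign properties, is odd in the symmetric case, and lies within $\eta$ of it in $L^1$. Integrating from $0$ and exponentiating, we obtain $v\in\cG^\circ$ with $v(0)=w(0)$ and $|\ln v-\ln w|\le\eta$.

For (P2), multiply $(\ln w)'$ by $\chi(|x|/\delta)$, where $\chi$ is smooth and nondecreasing on $[0,\infty)$, vanishes near $0$, and equals $1$ on $[1,\infty)$. The product is odd and nonincreasing, with bounded first and second derivatives. It differs from $(\ln w)'$ by $O(\delta)$ in $L^1$. Integrate as before and let $\delta\to0$.

\end{document}
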